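# Deciding Semantically Monotone Formulas of Parametric Interval Temporal Logic over Infinite Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric HS (PHS) extends Halpern and Shoham's interval temporal logic, interpreted on traces under homogeneity, with parametric bounds on interval lengths. Its decision procedures rely on a syntactic rule that gives each parameter one polarity and so makes formulas monotone. We ask whether monotonicity alone is enough. We allow arbitrary comparisons of lengths with parameters, including equality, and assume only that on each trace the whole formula stays true when its parameters are relaxed. Such formulas are more expressive than PHS, even up to an arbitrary change of parameter values. We show that under this promise, which is itself undecidable, satisfiability and model checking remain decidable, and parameter values linear in the size of the Kripke structure suffice. Moreover, the optimal trade-off between one upward and one downward parameter is either eventually infinite or linear up to an additive constant. The proof uses the multiple recurrence theorem of Furstenberg and Weiss, and gives no complexity bound in the size of the formula.

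## 1 Introduction

**Parametric interval temporal logic.** Halpern and Shoham's logic HS [10] evaluates formulas on intervals and has a modality for each non-trivial Allen relation. In the trace-based semantics, the intervals are the finite infixes of an infinite word, and a proposition holds on an interval when it holds at all its positions (*homogeneity*). HS then has the expressive power of LTL [3]. Bozzelli and Peron [4] added parametric bounds on interval lengths. For the resulting logic PHS, they proved that one can decide whether some parameter valuation makes a formula satisfiable, or true on all traces of a Kripke structure.

PHS inherits a syntactic rule from parametric LTL [2], variants of which appear in [7, 13]. Each parameter is declared upward or downward. It may only be attached to modalities that become easier to satisfy when it moves in its declared direction. The decision procedures use this rule at every occurrence of a parameter. The alternating color technique [13] replaces each bounded modality by an approximation, and the rule ensures that all the errors point the same way. With equality constraints or mixed polarities, the problems become undecidable [2, 4].

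**Monotone versus positive formulas.** The rule guarantees that the whole formula is monotone in its parameters. This semantic property is also what parameter mining relies on [11]. In first-order logic, monotone formulas have positive equivalents by Lyndon's theorem [14], but this fails on finite structures [1] and, as Kuperberg showed, on words [12]. It is therefore natural to ask: *is PHS decidable because of its syntax, or just because its formulas are monotone?*

A monotone formula can contain anything. For an arbitrary formula $\theta$ with parameter $u$, consider the statement

> the first $\#$ occurs before position $u$, or it occurs at position $u$ and $\theta$ holds.

It is monotone in $u$, although $\theta$ may describe a Turing machine computation of width $u$. So subformulas cannot be approximated one at a time. In this example the computation matters for only one value of $u$ on each trace. The issue is whether a monotone formula can make it matter over an arbitrarily long range of values.

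**Our contribution.** We show that it cannot. For formulas with unrestricted length constraints that are monotone on every trace, we prove the following.

- Some of them cannot be expressed in PHS, even approximately (Theorem 1). This is an adaptation of Kuperberg's counterexample.
- Satisfiability and model checking are decidable (Theorems 2 and 3). The parameter bound of [4], linear in the number of states, extends to these formulas. For a fixed formula, model checking is in NLOGSPACE.
- Their sets of valuations are invariant under rescaling, up to a computable additive margin (Theorem 4). With one upward and one downward parameter, the optimal trade-off is eventually infinite or has the form $\sigma\ell+O(1)$ (Corollary 1). To our knowledge, this is new even for parametric LTL.

Monotonicity is a promise: the algorithms halt on all inputs, and their answers are guaranteed on monotone ones. Theorems 2–4 hold for first-order logic with parametric distances, and so also cover parametric LTL with equality subscripts.

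The main idea is as follows. A formula compares an infix with the infixes at certain parametric distances from it. When the parameters are relaxed, those infixes slide past at non-zero speeds. We prove that any property of the infix that a finite-state device can observe throughout this motion is regular. This step was suggested by the Ramsey-theoretic arguments for multiparty protocols of Chandra, Furst and Lipton [5] and of Chattopadhyay et al. [6].

## 2 Preliminaries

Let $AP$ be a finite set of propositions and $\Sigma=2^{AP}$. A *trace* is a word in $\Sigma^\omega$. Positions are counted from $0$, and $w[I]$ is the infix of $w$ on the interval $I$. For words $x,y$ of equal length, $x\otimes y$ is the corresponding word of pairs. For a finite alphabet $\Gamma$, the set $\Gamma^{\mathbb Z}$ carries the product topology, which is compact and metrizable.

**Kripke structures.** A Kripke structure $\mathcal K$ has a finite set $Q$ of states labeled by $\Sigma$, an initial state, and a left-total transition relation. Its traces are the labelings of its infinite paths from the initial state.

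**Games on words.** For finite words, $x\equiv_r y$ means that Duplicator wins the $r$-round Ehrenfeucht–Fraïssé game with order and letters. This is a congruence of finite index with a computable quotient, and $v^m\equiv_r v^{m'}$ for all words $v$ and all $m,m'\ge 2^r$ (see [15]).

**Multiple recurrence.** We use the topological form of van der Waerden's theorem.

**Fact 1** (Furstenberg and Weiss [8]). *Let $T_1,\dots,T_m$ be commuting homeomorphisms of a non-empty compact metric space. There are a point $y$ and integers $n_k\to\infty$ such that $T_i^{n_k}y\to y$ for every $i$.*

**HS over traces.** Formulas are evaluated on intervals $[i,j]$ of $\mathbb N$ with $i\le j$. Such an interval has length $j-i+1$. A proposition holds on it if it belongs to each of $w(i),\dots,w(j)$. For an Allen relation $X$, or its reflexive closure, $\langle X\rangle\varphi$ holds if $\varphi$ holds on some $X$-related interval, and $[X]$ is the dual modality. In particular, $\langle A\rangle$ moves to an interval starting at $j$, and $\langle B\rangle$ moves to a proper prefix. A trace satisfies a formula if $[0,0]$ does. The LTL operators can be expressed on singleton intervals using $\langle A\rangle$ and $\langle B\rangle$ [3].

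## 3 Monotone Parametric Interval Temporal Logic

**Syntax and semantics.** Let $P$ be the disjoint union of finite sets $P_U$ and $P_L$ of *upward* and *downward* parameters. The unrestricted logic $\mathrm{PHS}^=$ has the grammar

$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle X\rangle\varphi\mid\langle X\rangle_{\sim\wp}\varphi,$$

where $\wp\in P$ and ${\sim}\in\{<,\le,=,\ge,>\}$. A *valuation* $\alpha$ assigns a positive integer to each parameter. The subscript $\sim\wp$ requires the selected interval to have length $\sim\alpha(\wp)$.

PHS consists of the formulas in positive normal form whose constrained modalities are among $\langle X\rangle_{\prec u}$, $[X]_{\succ u}$, $\langle X\rangle_{\succ\ell}$ and $[X]_{\prec\ell}$. Here $u\in P_U$, $\ell\in P_L$, ${\prec}\in\{<,\le\}$ and ${\succ}\in\{>,\ge\}$.

As in [4], $S(\varphi)$ is the set of valuations under which some trace satisfies $\varphi$, and $V(\mathcal K,\varphi)$ is the set of those under which all traces of $\mathcal K$ do. *Satisfiability* and *model checking* ask whether these sets are non-empty.

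For real vectors $\alpha,\beta\in\mathbb R^P$, write $\alpha\sqsubseteq\beta$ if $\alpha(u)\le\beta(u)$ for all $u\in P_U$ and $\alpha(\ell)\ge\beta(\ell)$ for all $\ell\in P_L$. The vector $\alpha\oplus c$ is obtained by adding $c$ to the upward coordinates and subtracting $c$ from the downward ones. A formula $\varphi$ is **monotone** if, for all traces $w$ and valuations $\alpha\sqsubseteq\beta$,

$$(w,\alpha)\models\varphi\quad\text{implies}\quad(w,\beta)\models\varphi .$$

Every PHS formula is monotone [4, Proposition 1].

**Translation into first-order logic.** Let $\mathrm{FO}_P$ be first-order logic over traces with letter predicates and atoms $y<x$ and $y<x+\wp$. The interval $[x,y]$ has length at most $\wp$ iff $y<x+\wp$, and length less than $\wp$ iff $\exists z\,(y<z\wedge z<x+\wp)$. Hence $\mathrm{PHS}^=$ translates effectively into $\mathrm{FO}_P$. For PHS formulas, atoms with upward parameters occur only positively in the translation.

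The definitions above apply to $\mathrm{FO}_P$ sentences as well. Under a fixed valuation, a sentence effectively defines an $\omega$-regular language. Thus membership of a given valuation in $S(\varphi)$ or $V(\mathcal K,\varphi)$ is decidable.

**The role of the promise.** For a Turing machine $\mathcal M$, the usual encoding (compare [2]) gives a formula $\theta_{\mathcal M}$ saying that the trace starts with a halting computation on empty input, written as configurations of length exactly $u$. The set $S(\theta_{\mathcal M})$ is upward closed, and it is non-empty iff $\mathcal M$ halts. So it would not suffice to assume that the set of valuations is monotone: the assumption must concern each trace.

Now conjoin $\theta_{\mathcal M}$ with "the first $\#$ is at position $u$", for a fresh proposition $\#$. The result is monotone iff it is unsatisfiable. So monotonicity is undecidable.

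**Expressiveness.** The results of the next section cannot be obtained by translating monotone formulas into equivalent, or approximately equivalent, PHS formulas.

**Theorem 1.** *There is a monotone $\mathrm{PHS}^=$ formula $\varphi$, with a single upward parameter $u$ and only the relations $A$ and $B$, with the following property. There are no PHS formula $\psi$ over $u$ and function $f$ such that, for all $w$ and $n$,*

$$(w,n)\models\varphi\Rightarrow(w,f(n))\models\psi\qquad\text{and}\qquad(w,n)\models\psi\Rightarrow(w,f(n))\models\varphi .$$

*Proof.* Kuperberg [12, Theorem 4.1 and its proof] gives a first-order definable language $L$ of finite words over $2^{\{1,2,3\}}$ with two properties. First, $L$ is closed under enlarging letters. Second, for every $r$ there are $x\in L$ and $y\notin L$ on which Duplicator can play $r$ rounds, preserving order, so that each chosen letter of $x$ is a subset of its partner in $y$.

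Use propositions $\#,p_1,p_2,p_3$. Given a value of $u$, decode a trace into a word with one letter for each $\#$-position. That letter contains $i$ iff the position satisfies

$$\neg p_i\ \mathsf U\ (p_i\wedge\neg\langle A\rangle_{>u}\,p_i),$$

that is, iff the next run of $p_i$ exists and has length at most $u$. Let $\varphi$ say that the decoded word is finite and belongs to $L$. This is expressible with $A$ and $B$ by the first-order completeness of LTL [9]. It is monotone because the decoded letters grow with $u$.

Suppose that $\psi$ and $f$ exist, and let $r$ be the quantifier rank of the translation of $\psi$. Put $m=f(2^r)$ and $m'=\max(2^r,f(m))$, and take $N>\max(m,m')$. Encode a letter $a$ by the segment $\#\,p_1^{n_1}p_2^{n_2}p_3^{n_3}\emptyset^N$, where $n_i=2^r$ if $i\in a$ and $n_i=N$ otherwise. Take $x,y$ as above for $r+1$ rounds, and let $w,w'$ be their encodings followed by $\emptyset^\omega$. Then $(w,2^r)\models\varphi$, and so $(w,m)\models\psi$.

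Consider $r$ rounds on $w$ and $w'$. Duplicator matches segments by the strategy for $x,y$, and matches the two final tails identically. The spare round ensures that consecutive segments are matched with consecutive segments, and the last with the last. Within matched segments, each run of $w'$ is at most as long as its partner in $w$. On each run she uses the usual strategy for linear orders: with $i$ rounds left, corresponding gaps $\gamma,\gamma'$ between pebbles or run boundaries satisfy $\gamma=\gamma'$ or $\gamma\ge\gamma'\ge2^i$.

Pebbles at distance less than $m$ in $w$ lie in equal or consecutive segments, counting the tail as a segment. Their partners are therefore no farther apart. Since the parametric atoms occur positively in $\psi$, we get $(w',m)\models\psi$, and hence $(w',m')\models\varphi$. But at $m'$ the trace $w'$ decodes to $y\notin L$, a contradiction. ∎

## 4 Decision procedures for monotone formulas

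Subsection 4.1 gives two transformations that preserve the truth of arbitrary sentences. Subsection 4.2 contains the recurrence argument. Subsection 4.3 combines them into a substitute for the alternating color technique, which Subsection 4.4 applies to the decision problems.

### 4.1 Two transformations of traces

Fix a quantifier rank $r$. Let $C=2^r$ and $J=\{-C,\dots,C\}^P$, with the maximum norm $\|\cdot\|$. Extend traces to negative positions by a new letter $\bot$.

Given a valuation $\alpha$, the *cells* of a finite interval $I$ are its translates $I_j=I+j\cdot\alpha$ for $j\in J$. The *stack* of $I$ in $(w,\alpha)$ is the word $\bigotimes_{j\in J}w[I_j]$, of length $|I|$. The first lemma is a locality argument of the standard kind.

**Lemma 1.** *Let $\mathcal F$ be a possibly infinite set of finite intervals whose cells $I_j$, for $(I,j)\in\mathcal F\times J$, are pairwise disjoint. Suppose that $w$ and $w'$ agree outside $\bigcup\mathcal F$, and that each $I\in\mathcal F$ has $\equiv_r$-equivalent stacks in $(w,\alpha)$ and $(w',\alpha)$. Then $(w,\alpha)$ and $(w',\alpha)$ satisfy the same $\mathrm{FO}_P$ sentences of rank at most $r$.*

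*Proof.* Duplicator makes each pair of pebbles either *rigid*, with both on the same position, or *floating*, with both in the same cell. For each $I$, the offsets of all floating pairs in cells of $I$ follow a single play of a winning strategy on the two stacks of $I$. She also keeps radii $\rho_I$, initially $0$, such that when $i$ rounds remain:

- $\rho_I+2^i\le C$;
- every floating pair in a cell $I_j$ has $\|j\|\le\rho_I$;
- no rigid pair lies in a cell $I_j$ with $\|j\|\le\rho_I+2^i$.

Suppose that $i$ rounds will remain after the current one. If Spoiler plays in a cell $I_j$ with $\|j\|\le\rho_I+2^i$, Duplicator makes a floating pair and adds $2^i$ to $\rho_I$. Otherwise she makes a rigid pair. This preserves the invariant.

At the end, paired letters agree, since rigid pairs lie outside $\bigcup\mathcal F$ and floating pairs carry equal stack letters. Every other atom has the form $y<x+e\cdot\alpha$, where $e$ is zero or a unit vector. It is clearly preserved if both pairs are rigid.

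Suppose that $x$ floats in $I_j$. Then $x+e\cdot\alpha$ lies in $I_{j+e}$ in both structures. If $y$ lies in this cell, it is floating too, and the comparison is decided by the offsets. Otherwise $y$ and its partner lie on the same side of this cell. The case in which only $y$ floats is symmetric, using $y-e\cdot\alpha$. ∎

**Lemma 2.** *Let $\tau\equiv_r\tau'$ be non-empty finite words over an alphabet $\Delta$, let $f_0,f_1,\dots$ be maps $\Delta\to\Sigma$, and let $\mu$ be a valuation. Then*

$$\big(f_0(\tau)f_1(\tau)\cdots,\ |\tau|\mu\big)\qquad\text{and}\qquad\big(f_0(\tau')f_1(\tau')\cdots,\ |\tau'|\mu\big)$$

*satisfy the same $\mathrm{FO}_P$ sentences of rank at most $r$.*

*Proof.* Represent a position by its block number $i$ and its offset $o$ in the block. Duplicator keeps $i$ and answers $o$ by the game on $\tau,\tau'$. This preserves letters and order. It also preserves $y<x+\wp$, which in both structures says that $(i_y,o_y)$ lexicographically precedes $(i_x+\mu(\wp),o_x)$. ∎

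### 4.2 Words in a sliding context

Fix a finite alphabet $\Lambda$, a finite set $J'$, and **non-zero** integers $s_j$ for $j\in J'$. Let $\Gamma=\Lambda^{J'}$. A *context* is a word $t\in\Gamma^{\mathbb Z}$, with tracks $t_j$. The homeomorphism $T$ slides each track at its own speed:

$$(Tt)_j(i)=t_j(i+s_j).$$

It commutes with the ordinary shift.

A *bimachine* has finite sets of forward and backward states. A *run* on $t$ consists of two state sequences $(F_i)_{i\in\mathbb Z}$ and $(E_i)_{i\in\mathbb Z}$ such that $F_{i+1}$ is a fixed function of $(F_i,t(i))$ and $E_i$ is a fixed function of $(t(i),E_{i+1})$. Its output at position $i$ is a fixed function of $(F_i,t(i),E_{i+1})$. There are no initial conditions, so a context may have several runs.

A bi-infinite word $\omega$ is *persistent* if there is a context $t$ such that, for every $e\in\mathbb Z$, some run on $T^et$ outputs $\omega$.

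**Lemma 3.** *A bimachine has finitely many persistent words, and they have a common period.*

*Proof.* By compactness of the space of runs, the set of pairs $(t,\omega)$ in which $t$ witnesses that $\omega$ is persistent is closed. So the set $\Omega$ of persistent words is compact. It is also shift-invariant, so if it is finite, its elements have a common period.

Suppose that $\Omega$ is infinite. Then it contains words $\omega\ne\omega'$ that agree on all negative positions. Indeed, otherwise compactness would give an $m$ such that any $m$ consecutive letters determine the next one. The number of factors of each length would then be bounded, and $\Omega$ would be finite.

Let $Y$ be the set of pairs of witnesses for $\omega$ and $\omega'$. It is non-empty and compact, and $T$, acting on both components, maps it onto itself. Put $s=\prod_j|s_j|$ and apply Fact 1 to the maps $T^{s/s_j}$ and $T^{-s/s_j}$ for $j\in J'$. On track $j$, the map $T^{\pm ns/s_j}$ is the ordinary shift by $\pm ns$. We therefore obtain $y\in Y$ and $m_k=n_ks\to\infty$ such that

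$$y(\cdot-m_k)\to y\qquad\text{and}\qquad y(\cdot+m_k)\to y .$$

Run two copies of the bimachine in parallel on the two components of $y$. If two forward state sequences differ at a position, they differ at all earlier positions. In particular, there are finitely many of them. Pass to a subsequence of $(m_k)$ along which $F(\cdot-m_k)$ converges for every forward sequence $F$. The limit is again a forward sequence on $y$, and distinct sequences have limits that differ everywhere. The limit map is thus injective on a finite set, and hence surjective. It follows that *any two distinct forward sequences differ at every position*.

The symmetric argument, using the shifts by $+m_k$, shows that there are finitely many backward sequences and that distinct ones differ at every position.

Consequently, along a further subsequence, $\pi(\rho)=\lim_k\rho(\cdot-m_k)$ defines an injective map on the finite set of runs on $y$. Let $R_=$ be the set of runs whose two outputs are equal. Then $\pi(R_=)\subseteq R_=$. A run with outputs $\omega,\omega'$ is not in $R_=$, but its image is, since $\omega$ and $\omega'$ agree on the negative positions. This contradicts injectivity. ∎

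Now fix a morphism $h:(\Sigma\times\Gamma)^*\to M$ into a finite monoid. For $x,y\in\Sigma^n$ and a context $t$, write

$$x\approx_t y\quad\text{iff}\quad h(x\otimes t[0,n))=h(y\otimes t[0,n)).$$

A set $A\subseteq\Sigma^n$ is *stable* if there is a context $t$ such that $A$ is a union of $\approx_{T^et}$-classes for every $e\in\mathbb Z$.

**Lemma 4.** *There are finitely many regular languages such that, for every $n$, each stable subset of $\Sigma^n$ is the intersection of one of them with $\Sigma^n$.*

*Proof.* Let $A\subseteq\Sigma^n$ be stable. For each $i\le n$, there are at most $|M|$ residuals $\{y:xy\in A\}$ with $|x|=i$. Number them in order of first appearance as $x$ runs through $\Sigma^i$ lexicographically. Let $\delta_i$ be the transition table from level $i$ to level $i+1$. The *program* $\delta_0\cdots\delta_{n-1}$ is a word over a fixed finite alphabet and depends only on $A$. Together with the accepting numbers at level $n$, it determines $A$.

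A single bimachine computes the program from any context $t$ for which $A$ is a union of $\approx_t$-classes. To define it, choose $M_A\subseteq M$ such that $x\in A$ iff $h(x\otimes t[0,n))\in M_A$.

- The forward state $F_i$ lists the values $h(x\otimes t[0,i))$, for $x\in\Sigma^i$, in order of first appearance. To obtain $F_{i+1}$, list the products $m\,h(a,t(i))$, ordered first by $m\in F_i$ and then by $a\in\Sigma$, and delete repetitions.
- The backward state $E_i$ is an equivalence relation on $M$. The relation $E_n$ has the classes determined by $M_A$ and its complement. For $i<n$, put $m\,E_i\,m'$ iff $m\,h(a,t(i))\ E_{i+1}\ m'h(a,t(i))$ for all $a\in\Sigma$.

The residuals at level $i$ correspond to the $E_i$-classes that meet $F_i$, in the order given by that list. So $\delta_i$ is a function of $(F_i,t(i),E_{i+1})$. The transition and output rules do not depend on $A$ or $n$.

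Let $p$ be the period given by Lemma 3. We claim that there is an $R$ such that all programs of stable sets satisfy $\delta_i=\delta_{i+p}$ whenever $R\le i$ and $i+p<n-R$.

Otherwise, take a counterexample for each $R$, and shift its program and witnessing context so that $i$ becomes $0$. Along a subsequence, the contexts converge to some $t$ and the programs converge to a bi-infinite word $\omega$ with $\omega(0)\ne\omega(p)$. For each fixed $e$, the finite runs on the $T^e$-images of these contexts have a limit point. It is a run on $T^et$ with output $\omega$. So $\omega$ is persistent, contrary to the choice of $p$.

Thus every program has the form $\xi\eta^k\zeta$ with $|\xi|\le R$, $|\eta|=p$ and $|\zeta|<R+p$. There are finitely many choices of $\xi,\eta,\zeta$ and of the accepting numbers. Each choice gives at most one program of each length, and the words accepted by these programs form a regular language. ∎

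For a morphism $g:\Sigma^*\to G$ into a finite monoid and $n,d\ge1$, let $\mathrm{Ch}(g,n,d)$ be the following chain property:

> For every context $t$ and all $x,y\in\Sigma^n$ with $g(x)=g(y)$, there are words $x=x_0,x_1,\dots,x_d=y$ in $\Sigma^n$ such that $x_e\approx_{T^et}x_{e+1}$ for $0\le e<d$.

This property is decidable, since it involves only finitely many letters of $t$.

**Lemma 5.** *There is a morphism $g$ into a finite monoid such that, for every $n$, $\mathrm{Ch}(g,n,d)$ holds for some $d$.*

*Proof.* Let $g$ recognize all the languages of Lemma 4. Suppose that no $d$ works for some $n$. Then a single pair $x,y$ with $g(x)=g(y)$ fails for arbitrarily large $d$.

For a context $t$ witnessing such a failure, let $A_0=\{x\}$, and let $A_{e+1}$ be the union of the $\approx_{T^et}$-classes that meet $A_e$. The chain $A_0\subseteq\dots\subseteq A_d$ avoids $y$ and has at most $|\Sigma|^n$ strict inclusions. As $d$ grows, these chains have arbitrarily long constant stretches, and we may assume that their value is always the same set $A$. During such a stretch, $A$ is a union of $\approx_{T^et}$-classes.

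Replace $t$ by $T^et$, with $e$ in the middle of the stretch, and take a limit point of these contexts. It witnesses that $A$ is stable. Since $x\in A$ and $y\notin A$, this contradicts $g(x)=g(y)$. ∎

### 4.3 Block abstraction of monotone formulas

Fix a monotone $\mathrm{FO}_P$ sentence $\varphi$ of rank $r$, where $P=\{\wp_0,\wp_1,\dots\}$ is non-empty. Let $C$ and $J$ be as in Subsection 4.1. Define $v(\wp_i)=\pm(2C+1)^i$, with a plus sign for upward parameters and a minus sign for downward ones. Put

$$D=\{-2C,\dots,2C\}^P\setminus\{0\}.$$

Then $j\cdot v\ne0$ for all $j\in D$, since the first non-zero coordinate of $j$ is not divisible by $2C+1$.

We apply Subsection 4.2 with $\Lambda=\Sigma\cup\{\bot\}$, $J'=J\setminus\{0\}$ and $s_j=j\cdot v$, taking for $h$ the quotient by $\equiv_r$. The *$n$-blocks* of a trace are the intervals $[in,(i+1)n)$ for $i\ge0$.

**Lemma 6.** *Assume $\mathrm{Ch}(g,n,d)$. One can compute a constant $c_0$ with the following property. Let $w,w'$ have the same $g$-value on every $n$-block, and let $\alpha,\beta$ be valuations with $\alpha\oplus c_0\sqsubseteq\beta$. Then $(w,\alpha)\models\varphi$ implies $(w',\beta)\models\varphi$.*

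*Proof.* Put

$$\chi=4|D|+1,\qquad \hat v=\max_{j\in D}|j\cdot v|,\qquad Z=n\chi d\hat v,\qquad c_0=\hat v\,(4Z|D|+\chi d).$$

For $0\le e\le4Z|D|+\chi d$, let $\alpha_e=\alpha+ev$. These vectors form a $\sqsubseteq$-increasing sequence between $\alpha$ and $\beta$, so they are valuations. For each $j\in D$, fewer than $4Z$ values of $e$ satisfy $|j\cdot\alpha_e|<2Z$. Hence there is an $e_0\le4Z|D|$ such that $|j\cdot\alpha_{e_0}|\ge2Z$ for all $j\in D$.

Divide $\mathbb N$ into *zones* $[aZ,(a+1)Z)$, each of which is a union of $n$-blocks. Join zones $a$ and $a'$ if $|(a'-a)Z-j\cdot\alpha_{e_0}|<2Z$ for some $j\in D$. This undirected graph has no loops and has degree at most $4|D|$. Color it properly with $\chi$ colors.

Let $i,i'$ lie in zones $a,a'$ of the same color, and let $e_0\le e\le e_0+\chi d$. Then $i'-i\ne j\cdot\alpha_e$ for all $j\in D$, because

$$|i'-i-(a'-a)Z|<Z\qquad\text{and}\qquad|j\cdot\alpha_e-j\cdot\alpha_{e_0}|\le Z.$$

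So, under each of these valuations, the $n$-blocks of any one color have pairwise disjoint cells.

By monotonicity, $(w,\alpha_{e_0})\models\varphi$. We turn $w$ into $w'$ in $\chi$ stages, one for each color, keeping $\varphi$ true. Suppose that a stage starts with a trace $\bar w$ and the valuation $\alpha_{e_1}$. For each block $I$ of the current color, define a context by

$$t_j(i)=\bar w(\min I+i+j\cdot\alpha_{e_1}).$$

Use $\mathrm{Ch}(g,n,d)$ to choose a chain $x_0,\dots,x_d$ from $w[I]$ to $w'[I]$ for this context. At step $e=0,\dots,d-1$, replace $x_e$ by $x_{e+1}$ in all blocks of the current color simultaneously.

Under $\alpha_{e_1+e}$, the cells $I_j$ with $j\ne0$ avoid all blocks of this color, so they still carry the letters of $\bar w$. The stack of $I$ therefore changes from $x_e\otimes(T^et)[0,n)$ to the $\equiv_r$-equivalent word $x_{e+1}\otimes(T^et)[0,n)$. By Lemma 1, $\varphi$ remains true under $\alpha_{e_1+e}$. By monotonicity, it is then true under $\alpha_{e_1+e+1}$, as the next step requires.

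After all stages we have $(w',\alpha_{e_0+\chi d})\models\varphi$, and hence $(w',\beta)\models\varphi$. ∎

The loss $c_0$ may grow very fast with $n$. To make it proportional to the block length, we use Lemma 6 for a single $n$ and change scale by Lemma 2.

**Normal forms.** For a morphism $g$ into a finite monoid, let $q\ge1$ be least with $g(\Sigma^q)=g(\Sigma^{2q})$. It exists because the set $g(\Sigma)$ has an idempotent power. Put $b=(2^r+2)q$.

Enumerate the pairs $(g,d)$ until $\mathrm{Ch}(g,2b,d)$ holds for the $b$ associated with $g$. By Lemma 5, this search ends. Fix the resulting $g:\Sigma^*\to G$, $q$ and $b$. Fix also an integer $c\ge1$ with $cb\ge c_0$, where $c_0$ is given by Lemma 6 for $n=2b$. All these objects are computable from $\varphi$.

The set $H=g(\Sigma^q)$ is a semigroup and equals $g(\Sigma^{kq})$ for every $k\ge1$. Each $a\in H$ is a product of $|H|+2$ elements of $H$, and two non-empty proper prefixes of this product have the same value. So there are words $x_a,y_a,x'_a$ of length $q$ such that $g(x_ay_a^kx'_a)=a$ for all $k\ge0$.

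For a positive multiple $B$ of $b$, we define two maps.

- For a trace $w$, let $z_B(w)\in H^\omega$ be the sequence of $g$-values of its $B$-blocks.
- For $z\in H^\omega$, let $N_B(z)$ be the trace obtained by replacing each letter $a$ with $x_ay_a^{B/q-2}x'_a$.

Thus $z_B(N_B(z))=z$. For a valuation $\mu$, define

$$\Phi(z,\mu)\quad\text{iff}\quad(N_B(z),B\mu)\models\varphi .$$

*This does not depend on $B$.* Indeed, let $\mathsf x,\mathsf y,\mathsf x'$ be words of length $q$ made of $3q$ distinct letters. Each block of $N_B(z)$ is the image of $\mathsf x\,\mathsf y^{B/q-2}\,\mathsf x'$ under a letter map that depends only on the corresponding letter of $z$. Since $B/q-2\ge2^r$, Lemma 2 applies.

**Proposition 1.** *Let $B=2^ib$ with $i\ge0$, let $w$ be a trace, and let $\alpha,\mu$ be valuations.*

1. *If $(w,\alpha)\models\varphi$ and $(\alpha/B)\oplus c\sqsubseteq\mu$, then $\Phi(z_B(w),\mu)$.*
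2. *If $\Phi(z_B(w),\mu)$ and $\mu\oplus c\sqsubseteq\alpha/B$, then $(w,\alpha)\models\varphi$.*

*Proof.* We prove (1) by induction on $i$. For $B=b$, the traces $w$ and $N_b(z_b(w))$ have the same values on $b$-blocks, and hence on $2b$-blocks. Since $\alpha\oplus cb\sqsubseteq b\mu$, Lemma 6 gives the claim.

Assume (1) for $B$, and suppose that $(w,\alpha)\models\varphi$ and $(\alpha/2B)\oplus c\sqsubseteq\mu$. Put $\mu'=(2\mu)\oplus(-c)$. Then $(\alpha/B)\oplus c\sqsubseteq\mu'$. This makes the upward coordinates of $\mu'$ positive, and the downward ones are positive by definition. The induction hypothesis gives $\Phi(z_B(w),\mu')$, that is,

$$(N_b(z_B(w)),\ b\mu')\models\varphi .$$

The traces $N_b(z_B(w))$ and $N_{2b}(z_{2B}(w))$ have the same values on $2b$-blocks, and $(b\mu')\oplus cb=2b\mu$. Lemma 6 now gives $\Phi(z_{2B}(w),\mu)$.

For (2), note that the conclusion of Lemma 6, read contrapositively, is the same conclusion for $\neg\varphi$ with $P_U$ and $P_L$ exchanged. The proof of (1) therefore applies to $\neg\varphi$ and $\neg\Phi$ with the same constants. This yields the contrapositive of (2). ∎

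### 4.4 Solving satisfiability and model checking of monotone formulas

Let $\hat n$ be the valuation that assigns $n$ to all upward parameters and $1$ to all downward ones. By monotonicity, a non-empty set $S(\varphi)$ or $V(\mathcal K,\varphi)$ contains some $\hat n$. For the two decision problems, we may therefore substitute $1$ for the downward parameters and identify the upward ones. This leaves a monotone sentence with one upward parameter, to which we apply Subsection 4.3.

**Solving satisfiability.** Suppose that $(w,n)\models\varphi$, and choose $B=2^ib\ge n$. Proposition 1(1) gives $\Phi(z_B(w),c+1)$. Hence $N_b(z_B(w))$ satisfies $\varphi$ at the value $b(c+1)$. This proves the following.

**Theorem 2.** *From a monotone $\mathrm{PHS}^=$ formula $\varphi$ one can compute an integer $n$ such that $S(\varphi)\neq\emptyset$ iff $\hat n\in S(\varphi)$. In particular, satisfiability is decidable for monotone formulas.*

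**Solving model checking.** Let $\mathcal K$ have state set $Q$. Let $i$ be least with $2^i\ge|Q||G|$, and put $B=2^ib$. We show that the following are equivalent:

- (a) $V(\mathcal K,\varphi)=\emptyset$;
- (b) some trace of $\mathcal K$ violates $\varphi$ at the value $(2c+1)B$;
- (c) some trace $w$ of $\mathcal K$ satisfies $\neg\Phi(z_B(w),c+1)$.

Clearly (a) implies (b), and (b) implies (c) by Proposition 1(2).

Assume (c). We pump the blocks, as in [13]. Fix a path labeled by $w$. At each offset of a $B$-block, from $0$ to $B$, record the state of the path and the $g$-value of the preceding part of the block. Two of the first $|Q||G|+1$ records coincide. So each block contains a cycle of length at most $2^i$ whose repetition preserves the value of the block.

There are infinitely many $i'>i$ such that $2^{i'}-2^i$ is divisible by every positive integer up to $2^i$. It suffices that $2^{i'-i}\equiv1$ modulo the odd part of $(2^i)!$. For such an $i'$, pump every block to length $B'=2^{i'}b$. This gives a trace $w'$ of $\mathcal K$ with $z_{B'}(w')=z_B(w)$. By Proposition 1(1), $w'$ violates $\varphi$ at the value $B'$. Since $B'$ is arbitrarily large, monotonicity gives (a).

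The value in (b) is at most $2(2c+1)b|G||Q|$. Moreover, the language $\{z:\neg\Phi(z,c+1)\}$ does not depend on $\mathcal K$. It is $\omega$-regular, being the inverse image of an $\omega$-regular language under $N_b$. So (c) is the non-emptiness of the product of a fixed Büchi automaton with $\mathcal K$, a counter modulo $B$, and an element of $G$. For fixed $\varphi$, this condition and its complement are in NLOGSPACE. We have proved the following.

**Theorem 3.** *From a monotone $\mathrm{PHS}^=$ formula $\varphi$ one can compute an integer $k$ such that, for every Kripke structure $\mathcal K$ with state set $Q$,*

$$V(\mathcal K,\varphi)\neq\emptyset\quad\text{iff}\quad\widehat{k|Q|}\in V(\mathcal K,\varphi).$$

*In particular, model checking is decidable for monotone formulas. For each fixed monotone formula it is in NLOGSPACE.*

**Trade-offs between parameters.** We now return to arbitrary sets of parameters and describe the shape of the sets of valuations.

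**Theorem 4.** *Let $\varphi$ be a monotone $\mathrm{PHS}^=$ formula, and let $W$ be $S(\varphi)$ or $V(\mathcal K,\varphi)$. From $\varphi$, and $\mathcal K$ in the second case, one can compute a positive integer $\kappa$ with the following property. For all $\alpha\in W$, real $\lambda>0$ and valuations $\beta$,*

$$\big(\lambda(\alpha\oplus\kappa)\big)\oplus\kappa\sqsubseteq\beta\quad\text{implies}\quad\beta\in W.$$

*Proof.* First let $W=S(\varphi)$. Put $\kappa_0=b(c+1)$ and $\kappa=\kappa_0+1$. With $\kappa_0$ in place of $\kappa$, the hypothesis holds strictly in every coordinate. We may therefore perturb $\lambda$ and assume that $\lambda=k/2^i$ and $(\lambda(\alpha\oplus\kappa_0))\oplus\kappa_0\sqsubseteq\beta$.

Let $\mu$ be the $\sqsubseteq$-least integer vector above $(\alpha/b)\oplus c$, and let $\nu$ be the $\sqsubseteq$-least integer vector above $(\lambda\mu)\oplus c$. Then

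$$b\mu\sqsubseteq\alpha\oplus\kappa_0\qquad\text{and}\qquad b\nu\sqsubseteq(\lambda b\mu)\oplus\kappa_0\sqsubseteq\beta .$$

Both $\mu$ and $\nu$ are valuations. Their upward coordinates are clearly positive, and for $\ell\in P_L$ we have $\lambda\mu(\ell)>\nu(\ell)\ge\beta(\ell)/b>0$.

Proposition 1(1) with $B=b$ gives $\Phi(z,\mu)$ for some $z$. So $w'=N_{kb}(z)$ satisfies $\varphi$ under $kb\mu$. Proposition 1(1) with $B=2^ib$ then gives $\Phi(z_B(w'),\nu)$. Hence $b\nu\in S(\varphi)$, and so $\beta\in S(\varphi)$.

Now let $W=V(\mathcal K,\varphi)$. Its complement is $S(\psi_{\mathcal K}\wedge\neg\varphi)$, where the parameter-free formula $\psi_{\mathcal K}$ describes the labeled paths of $\mathcal K$ using a fresh proposition for each state. This conjunction is monotone once $P_U$ and $P_L$ are exchanged. Take its constant $\kappa$. The hypothesis can be rewritten as

$$\alpha\sqsubseteq\big(\lambda^{-1}(\beta\oplus(-\kappa))\big)\oplus(-\kappa).$$

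By the first case, applied with the factor $\lambda^{-1}$, $\beta\notin W$ would imply $\alpha\notin W$. ∎

**Corollary 1.** *In Theorem 4, let $P_U=\{u\}$ and $P_L=\{\ell\}$. Let $\mathrm{opt}(m)$ be the least value of $u$ among the valuations in $W$ that assign $m$ to $\ell$, or $\infty$ if there is none. Either $\mathrm{opt}(m)=\infty$ for all $m>\kappa$, or there is a real $\sigma\ge0$ such that, for all $m\ge1$,*

$$\sigma(m-\kappa)-\kappa\ \le\ \mathrm{opt}(m)\ \le\ \sigma(m+\kappa)+\kappa+1 .$$

*Proof.* If the first alternative fails, then

$$\sigma=\inf_{m'>\kappa}\frac{\mathrm{opt}(m')+\kappa}{m'-\kappa}$$

is finite. The lower bound holds by definition for $m>\kappa$, and trivially otherwise. For the upper bound, take any $m'>\kappa$ with $\mathrm{opt}(m')$ finite and put $\lambda=(m+\kappa)/(m'-\kappa)$. Theorem 4 gives $\mathrm{opt}(m)\le\lambda(\mathrm{opt}(m')+\kappa)+\kappa+1$. Now take the infimum over $m'$. ∎

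## 5 Conclusion

Over traces and under homogeneity, the polarity rule of PHS can be replaced by the promise that the formula is monotone on each trace. This strictly increases expressiveness, while satisfiability and model checking stay decidable and parameter values linear in the number of states still suffice. The same promise forces the trade-off between one upward and one downward parameter to be eventually infinite or linear up to a constant.

Our constants come from a search whose termination is proved by compactness, so we have no explicit bound on their dependence on the formula. In particular, we do not know whether the EXPSPACE bound of [4] for the fragment with relations $A$, $B$ and $\overline B$ extends to its monotone formulas. It is also open whether our theorems hold under the state-based semantics of HS.
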